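# OUTLIER DETECTION IN TIME SERIES WITH A CARDINALITY CONSTRAINT: POLYNOMIAL-TIME ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of discarding $k$ of $n$ noisy observations of a Wiener process so that the resulting maximum a posteriori fit is best possible. This problem has so far been solved exactly by branch-and-bound. We show that it is solvable in polynomial time when the noise is i.i.d., for arbitrary observation times and data. For unequal variances the algorithm is polynomial when a variance ratio is polynomially bounded, and quasi-polynomial otherwise. For unit spacing, a fixed common variance and integer data bounded by $Y$, we need $O(n^2k\log(nY))$ arithmetic operations and square roots. In contrast, if no two discarded observations may be adjacent, the problem is NP-hard even with unit spacing and i.i.d. noise, the variance being part of the input.

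**Key words.** Outlier detection, least trimmed squares, cardinality constraint, dynamic programming, computational complexity

**AMS subject classifications.** 90C11, 90C39, 68Q25

## 1. Introduction.

A random walk observed with Gaussian noise is a basic time series model, and its trajectory is easily estimated by least squares. A few gross errors, however, can ruin the estimate. The classical remedy is trimming [15]: the estimator may ignore $k$ observations, and chooses them jointly with the fit. Trimmed regression is NP-hard in general [2].

Gómez [9] studied trimmed estimation of a Wiener process and derived a strong mixed-integer conic quadratic formulation. In those experiments, branch-and-bound solved most instances with $n=200$, but none with $n=500$, in 30 minutes. Polynomial algorithms were later found for the variant that charges a *penalty* for each discarded point [3, 10]. They do not solve the problem with a *cardinality constraint*, which is the one used in the computations of [9]. To our knowledge, no polynomial algorithm was known for it, even for equally spaced data with unit variances.

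**Contributions and outline.** We prove that the cardinality-constrained problem is solvable in polynomial time for i.i.d. noise, with no assumption on the times, the variance, the data or $k$ (Corollary 4.2). The same holds for unequal variances when the ratio $\kappa$ in (4.1) is polynomially bounded. For unrestricted variances we obtain only a quasi-polynomial bound. Tractability depends on the form of the prior: the low-density constraints proposed in [9, Appendix A.1] make the problem NP-hard, even for i.i.d. noise and unit spacing (Theorem 4.4).

The algorithm rests on the fact that an optimal solution keeps the observations whose losses lie below a threshold. Once the threshold is imposed, a dynamic program that counts discarded points has only $O(nk)$ quadratic pieces. The difficulty is that the admissible thresholds may form an exponentially short interval.

In §2 we describe the model and earlier work. In §3 we give the dynamic program and a simple algorithm for equally spaced data. In §4 we state the main results, in §5 we prove the main theorem, and in §6 we conclude. The hardness proof is in Appendix A.

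**Notation.** Vectors are in **bold**, and $N=\{1,\dots,n\}$. The observation times are $0=t_0<t_1<\dots<t_n$, and $\Delta_i=t_i-t_{i-1}$. We set $x_0=y_0=\sigma_0=0$, and the entry with index $0$ of any other vector is also zero. Data are rational, and $L$ is their binary encoding length.

## 2. Background.

**2.1. Model.** A standard Wiener process is observed at times $t_1,\dots,t_n$. Unless it is an outlier, observation $y_i$ is the value of the process plus independent Gaussian noise with variance $\sigma_i^2>0$. Known noise means are absorbed into $y_i$. Define

$$q_i(u)=\frac{(u-y_i)^2}{2\sigma_i^2}+c_i,\qquad E(\boldsymbol x)=\sum_{i=1}^n\frac{(x_i-x_{i-1})^2}{2\Delta_i}.$$

For a set $T\subseteq N$ of *kept* observations, let

$$f(\boldsymbol x,T)=E(\boldsymbol x)+\sum_{i\in T}q_i(x_i),\qquad V(T)=\min_{\boldsymbol x\in\mathbb R^n}f(\boldsymbol x,T).$$

Given $1\le k\le n-1$ and $h=n-k$, the problem is

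$$V^*=\min\{V(T):T\subseteq N,\ |T|=h\}.\tag{2.1}$$

To discard *at most* $k$ points, solve (2.1) for each cardinality.

The maximum a posteriori problem [9, (3.3)] has $c_i=\frac12\ln(2\pi\sigma_i^2)$, and weighted trimmed least squares has $c_i=0$. We allow arbitrary rational $c_i$, so for unequal variances the logarithms are supplied to a chosen precision. By *i.i.d. noise* we mean that all $\sigma_i$ are equal and all $c_i$ are equal. The common $c_i$ then has no effect on the solutions of (2.1).

**2.2. Penalties are not enough.** The optimal value of (2.1) need not be convex in $k$, so some cardinalities cannot be reached by any penalty.

*Example.* Let $n=2$, $t_i=i$, $\sigma_i=1$, $c_i=0$ and $\boldsymbol y=(1,1)$. The best values with zero, one and two discarded points are $3/10$, $1/6$ and $0$. Since $1/6>3/20$, no common penalty per discarded point makes it optimal to discard exactly one.

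**2.3. Literature review on exact methods.** Han, Gómez and Pang [10] reduce the penalized problem to submodular minimization. Bhathena et al. [3] solve it with $O(n^2)$ operations by propagating piecewise quadratic value functions; see also [12]. If the number of discarded points is added to the state, each step takes the minimum of two different value functions, and their linear bound on the number of pieces no longer applies.

The extension to bounded treewidth in [4] is also penalized, and its bounds depend on a margin parameter. The methods of [5] allow side constraints but are approximate. Das and Kempe [6] handle a cardinality constraint exactly when the covariance graph, including the response, is a tree. Problem (2.1) does not have that form.

Two ingredients of our proofs are borrowed. The first is the ordering of pieces under minimization against a quadratic kernel, used in [3, 7]. The second is that optimal trimmed fits keep the smallest residuals and cannot be improved by an exchange [11, 16]. Related conditions have been combined with branch-and-bound for penalized problems [13, 17]. They give polynomial bounds when a fixed number of continuous variables controls all indicators [17], whereas (2.1) has $n$ such variables.

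## 3. Threshold rules and dynamic programming.

**3.1. Optimality conditions.** Fix an optimal pair $(\boldsymbol x,T)$ of (2.1), and write

$$\ell_i=q_i(x_i),\qquad g_i=q_i'(x_i),\qquad s_i=(x_i-x_{i-1})/\Delta_i,\qquad s_{n+1}=0.$$

Stationarity in $\boldsymbol x$ reads

$$s_{i+1}-s_i=g_i\quad(i\in T),\qquad s_{i+1}-s_i=0\quad(i\notin T).\tag{3.1}$$

Let $i\in T$, $j\notin T$, $T'=(T\setminus\{i\})\cup\{j\}$ and $\boldsymbol d\in\mathbb R^n$. Expanding $f(\boldsymbol x+\boldsymbol d,T')\ge f(\boldsymbol x,T)$ and using stationarity gives

$$\ell_j-\ell_i+g_jd_j-g_id_i+E(\boldsymbol d)+\sum_{l\in T'}\frac{d_l^2}{2\sigma_l^2}\ \ge\ 0.\tag{3.2}$$

In particular $\ell_i\le\ell_j$. Throughout, $p$ denotes a kept index with the largest loss $\ell_p$.

**3.2. Optimization with a known rule.** A *rule* is a tuple $J=(J_1,\dots,J_n)$ of intervals. Each $J_i$ is $\emptyset$, $\mathbb R$, or a strict or nonstrict sublevel set of $q_i$ at a rational level. At a point $\boldsymbol u$, the rule selects $T_J(\boldsymbol u)=\{i:u_i\in J_i\}$.

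For $1\le m\le n+1$ and $A\subseteq\{1,\dots,m-1\}$, let

$$f_m(\boldsymbol u,A)=\sum_{i=1}^m\frac{(u_i-u_{i-1})^2}{2\Delta_i}+\sum_{i\in A}q_i(u_i),\qquad \varphi_{m,A}(\xi)=\min_{\boldsymbol u:\,u_m=\xi}f_m(\boldsymbol u,A).$$

Here $\Delta_{n+1}=1$, and a given point $\boldsymbol u\in\mathbb R^n$ is extended by $u_{n+1}=u_n$. Each $\varphi_{m,A}$ is a convex quadratic, and $\min_\xi\varphi_{n+1,A}(\xi)=V(A)$.

Let $\mathbb X$ be either $\mathbb R$ or the set $\mathbb X_\Lambda$ of rationals whose numerator and denominator are at most $2^\Lambda$ in absolute value. The second choice serves to control bit complexity.

**Proposition 3.1.** *Given a rule $J$ and an index $m\le n+1$, one can compute a list of $O(nk)$ subsets of $\{1,\dots,m-1\}$ with the following properties.*

*(a) Every listed set contains each $i<m$ with $J_i=\mathbb R$, and contains no $i$ with $J_i=\emptyset$.*

*(b) Let $\boldsymbol u\in\mathbb X^n$, and suppose that $A_{\boldsymbol u}=T_J(\boldsymbol u)\cap\{1,\dots,m-1\}$ has at least $m-1-k$ elements. Then some listed $A$ satisfies $|A|=|A_{\boldsymbol u}|$ and $\varphi_{m,A}(u_m)\le f_m(\boldsymbol u,A_{\boldsymbol u})$.*

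*For $\mathbb X=\mathbb R$ this takes $O(n^2k)$ arithmetic operations, comparisons and square roots. For $\mathbb X=\mathbb X_\Lambda$ it takes time polynomial in $L$, $\Lambda$ and the encoding length of the rule.*

*Proof.* At stage $m$ we keep one table for each $e\in\{0,\dots,k\}$. A table is either empty or a partition of $\mathbb X$ into intervals, each labeled by a set of size $m-1-e$. The invariant is that, whenever $|A_{\boldsymbol u}|=m-1-e$, table $e$ is nonempty and its label at $u_m$ satisfies (b). At stage 1, table $0$ has one interval labeled $\emptyset$ and the others are empty.

To advance, cut every table at the endpoints of $J_m$. A part of table $e$ inside $J_m$ stays in table $e$, and $m$ is added to its label. A part outside $J_m$ moves to table $e+1$, or is dropped if $e=k$. This preserves (a) and creates at most $2(k+1)$ additional intervals in total.

Each table now receives *disjoint* intervals $I_1<\dots<I_K$, because its two sources lie inside and outside $J_m$, respectively. Let $A_1,\dots,A_K$ be their labels. Let $\chi_a=\varphi_{m,A_a\setminus\{m\}}$, with $q_m$ added if $m\in A_a$. With $\bar I_a$ the closed convex hull of $I_a$, define

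$$M_a(\xi)=\min_{w\in\bar I_a}\Big\{\chi_a(w)+\frac{(\xi-w)^2}{2\Delta_{m+1}}\Big\}\ \ge\ \varphi_{m+1,A_a}(\xi).$$

The minimizer $w_a(\xi)$ is unique, and $M_a'(\xi)=(\xi-w_a(\xi))/\Delta_{m+1}$. For $a<b$ we have $w_a\le w_b$, so $M_a-M_b$ is nondecreasing. Hence the least index attaining $\min_aM_a(\xi)$ is nondecreasing in $\xi$. It partitions $\mathbb X$ into at most $K$ intervals, which form the new table, with the corresponding labels $A_a$.

To check the invariant, take $\boldsymbol u$ with $e\le k$ unselected indices among $1,\dots,m$. In table $e$, the point $u_m$ lies in some $I_b$, and by induction $M_b(u_{m+1})\le f_{m+1}(\boldsymbol u,A_{\boldsymbol u})$, where $A_{\boldsymbol u}$ now refers to stage $m+1$. The new label $A_a$ at $u_{m+1}$ satisfies $\varphi_{m+1,A_a}(u_{m+1})\le M_a(u_{m+1})\le M_b(u_{m+1})$, as required.

Every stage has $O(nk)$ intervals in total. The usual stack scan for ordered lower envelopes [7] builds a table from $O(K)$ crossing points $\sup\{\xi:M_a(\xi)\le M_b(\xi)\}$. Each $M_a$ has at most three quadratic pieces, so over $\mathbb R$ a crossing costs $O(1)$ operations. Labels are stored by pointers.

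Over $\mathbb X_\Lambda$, crossings and the endpoints of $J_m$ are located by binary search over bounded rationals, which uses $O(\Lambda)$ queries [14]. All stored endpoints lie in $\mathbb X_\Lambda$, and the coefficients of every $\varphi_{m,A}$ have size polynomial in $L$ by Cramer's rule. ∎

Taking $m=n+1$ gives the following consequence:

$$\text{if }\boldsymbol x\in\mathbb X^n\text{ and }T_J(\boldsymbol x)=T,\text{ then the list contains an optimal set of (2.1).}\tag{3.3}$$

The proposition also holds backward in time, with the same proof started from the zero function. In that version the sets are $A'\subseteq\{m+1,\dots,n\}$, and $\varphi_{m,A}$ is replaced by

$$\psi_{m,A'}(\xi)=\min_{\boldsymbol u:\,u_m=\xi}\ \sum_{i=m+1}^n\frac{(u_i-u_{i-1})^2}{2\Delta_i}+\sum_{i\in A'}q_i(u_i).$$

**3.3. Equally spaced observations.** In this setting a geometric grid of thresholds contains a correct rule.

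**Proposition 3.2.** *Suppose that $t_i=i$, that the noise is i.i.d. with variance $\sigma^2$, and that the $y_i$ are integers with $|y_i|\le Y$, where $Y\ge1$. Then (2.1) can be solved with*

$$O\big(n^2k\,(1+\sigma^2)\log(nY(1+\sigma^{-2}))\big)$$

*arithmetic operations, comparisons and square roots.*

*Proof.* Take $c_i=0$. If at least $h$ observations are zero, keeping $h$ of them is optimal. Otherwise $T$ contains an index $i$ with $|y_i|\ge1$.

Let $r=|x_p-y_p|$. By (3.1), all slopes are at most $nr/\sigma^2$ in absolute value, so $1\le|y_i|\le r+n^2r/\sigma^2$. Also $f(\boldsymbol x,T)\le f(\boldsymbol 0,T)$. Therefore

$$(1+n^2/\sigma^2)^{-2}\le r^2\le nY^2.$$

Apply (3.2) with $i=p$, $d_p=g_p/2$ and all other entries of $\boldsymbol d$ zero. Since $E(\boldsymbol d)\le d_p^2$, every $j\notin T$ satisfies $\ell_j\ge\ell_p+g_p^2/4$, that is,

$$(x_j-y_j)^2\ge r^2\Big(1+\frac1{2\sigma^2}\Big).$$

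Cover the range of $r^2$ by a geometric progression with ratio $1+1/(2\sigma^2)$, starting at its lower end. This takes $O((1+\sigma^2)\log(nY(1+\sigma^{-2})))$ terms. For the first term $\rho\ge r^2$, the rule $J_i=\{u:(u-y_i)^2\le\rho\}$ selects $T$ at $\boldsymbol x$. Run Proposition 3.1 for every term and return the best listed set of size $h$. It is optimal by (3.3). ∎

## 4. Complexity.

**4.1. Cardinality constraints.** If observation times are close together relative to the noise variance, the gap used in Proposition 3.2 can be exponentially small in $L$. The main theorem covers this case as well. Define

$$\kappa=\max_{i\in N,\ j\in N\cup\{0\}}\ \frac{\sigma_i^2}{\sigma_j^2+|t_i-t_j|}.\tag{4.1}$$

Note that $1\le\kappa\le\sigma_{\max}^2/\min\{\sigma_{\min}^2,t_1\}$ and $\kappa\le\max\{1,\sigma_{\max}^2/\min_i\Delta_i\}$.

**Theorem 4.1.** *Problem (2.1) can be solved exactly by a deterministic algorithm in time*

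$$n^{O(\log(2+\log_n\kappa))}\,L^{O(1)}.$$

*If all $c_i$ are equal, the same bound holds with $\kappa$ replaced by $\sigma_{\max}^2/\sigma_{\min}^2$.*

We prove Theorem 4.1 in §5. Since $n\le L$ and $\log\kappa=O(L)$, it has the following consequences.

**Corollary 4.2.** *Problem (2.1) is solvable*

*(i) in polynomial time for i.i.d. noise, with arbitrary times, variance, data and $k$;*

*(ii) in polynomial time if $\kappa\le n^{O(1)}$, or if all $c_i$ are equal and $\sigma_{\max}/\sigma_{\min}\le n^{O(1)}$;*

*(iii) in time $L^{O(\log L)}$ on every instance.*

*Remark* 4.3. Consider an autoregressive process $X_i=\alpha X_{i-1}+\zeta_i$ with $X_0=0$, $0<|\alpha|\le1$ and independent $\zeta_i\sim\mathcal N(0,\omega^2)$, observed with noise variance $\sigma^2$. Then $X_i/\alpha^i$ is a sampled Wiener process with $\Delta_i=\omega^2\alpha^{-2i}$ and $\sigma_i^2=\sigma^2\alpha^{-2i}$. Hence $\kappa\le\max\{1,\sigma^2/\omega^2\}$, and trimmed estimation is polynomial whenever $\sigma^2/\omega^2\le n^{O(1)}$.

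**4.2. Density priors.** A prior that outliers are isolated can be expressed by forbidding adjacent discarded points [9, Appendix A.1]. An exchange may then be infeasible, so (3.2) is lost. The next theorem shows that the complexity changes as well.

**Theorem 4.4.** *It is NP-hard to minimize $V(T)$ subject to the constraint that $N\setminus T$ has at most $k$ elements, no two of them consecutive. This holds even if $t_i=i$ and the noise is i.i.d., with common $c_i\ge0$ and with the variance given in binary.*

The proof is in Appendix A. Without the adjacency constraint, the same instances are polynomially solvable by Corollary 4.2(i).

## 5. Proof of Theorem 4.1.

**5.1. Main idea and proof outline.** The algorithm makes a sequence of guesses, meaning that it tries all possibilities. Each branch produces a list of sets, and the best set of size $h$ is returned. It thus suffices to bound the number of branches and to show that correct guesses produce an optimal set. There are three steps.

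1. The exchange inequality separates each loss from a common threshold. The margin is large unless the observation is very close in time to $p$ (Proposition 5.1).
2. From a rough estimate of $\ell_p$, the dynamic program produces polynomially many candidates, one of which is a better estimate. Each round takes the square root of the normalized error (Propositions 5.2 and 5.3).
3. The observations close to $p$ are classified by integrating (3.1) outward from $p$ (Proposition 5.4). A single threshold classifies the others, and (3.3) applies.

**5.2. Formal proof.** Write $\theta=x_p$, $G=|g_p|$ and $\tau_i=|t_i-t_p|$. Let $a\in T\cup\{0\}$ attain

$$v=\min_{i\in T\cup\{0\}}(\sigma_i^2+\tau_i)>0,\qquad\text{and let}\qquad U=\{i\in N:\sigma_i^2+\tau_i\ge v\}\supseteq T.$$

We guess $p$ and $a$, which determine $v$ and $U$. If $|U|=h$ then $T=U$ and we are done, so assume $|U|>h$. By the definitions,

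$$t_p\ge v,\qquad \sigma_p^2\ge v,\qquad \sigma_i^2\ge v/2\ \text{ for all }i\in U\text{ with }\tau_i\le v/2.\tag{5.1}$$

Let $\bar p$ have the smallest loss in $U\setminus T$, and put $\Gamma=\ell_{\bar p}-\ell_p\ge0$. By Cramer's rule, we can fix $\Lambda=L^{O(1)}$ in advance so that $\boldsymbol x\in\mathbb X_\Lambda^n$ and each of $G$ and $\Gamma$ is zero or lies in $[2^{-\Lambda},2^\Lambda]$. We use Proposition 3.1 with $\mathbb X=\mathbb X_\Lambda$.

Guess numbers $\hat G$ and $\gamma$, each zero or a power of two, with

$$G\le\hat G\le2G,\qquad \Gamma/3\le\gamma\le2\Gamma/3.$$

There are $O(\Lambda^2)$ choices. Set $\lambda=\ell_p+\gamma$, and define the *margins* $m_j=\lambda-\ell_j$ for $j\in T$ and $m_j=\ell_j-\lambda$ for $j\in U\setminus T$.

We use the norm $\|\boldsymbol d\|^2=2E(\boldsymbol d)+\sum_{i\in U}d_i^2/\sigma_i^2$. Suppose that $d_i=d(t_i)$ for a continuous piecewise linear function $d$ that has values in $[0,1]$ and vanishes when $|t-t_p|\ge v/2$. By (5.1) and the Cauchy–Schwarz inequality,

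$$\|\boldsymbol d\|^2\le\int d'(t)^2\,dt+\frac{2n}{v}.\tag{5.2}$$

Let $\boldsymbol d^*$ come from the trapezoid that equals $1$ for $|t-t_p|\le v/4$ and falls linearly to $0$ at distance $v/2$. Since $n\ge2$,

$$\|\boldsymbol d^*\|^2\le 8/v+2n/v\le 6n/v.\tag{5.3}$$

**Proposition 5.1.** *For every $j\in U\setminus\{p\}$,*

$$m_j\ge\frac{G^2}{72}\min\Big\{\tau_j,\frac v{2n}\Big\}.\tag{5.4}$$

*If moreover $\tau_j\le v/4$, then*

$$m_j\ge\frac{(g_j-g_p)^2\,v}{144\,n}.\tag{5.5}$$

*Proof.* Define $\rho(i,j)=\sup_{\boldsymbol d\ne\boldsymbol 0}|g_id_i-g_jd_j|/\|\boldsymbol d\|$, which satisfies the triangle inequality. Optimizing the scale of $\boldsymbol d$ in (3.2) gives

$$\ell_j-\ell_i\ge\rho(i,j)^2/2\qquad(i\in T,\ j\in U\setminus T).$$

If $j\in U\setminus T$, then $\gamma\le\frac23(\ell_j-\ell_p)$, so $m_j\ge(\ell_j-\ell_p)/3\ge\rho(j,p)^2/6$.

If $j\in T$, then $\ell_{\bar p}-\lambda\le\frac23\Gamma\le\frac23(\ell_{\bar p}-\ell_j)$, so $m_j\ge(\ell_{\bar p}-\ell_j)/3$. In addition,

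$$\rho(j,p)\le\rho(j,\bar p)+\rho(\bar p,p)\le2\sqrt{2(\ell_{\bar p}-\ell_j)}.$$

In both cases $m_j\ge\rho(j,p)^2/24$.

Now take the triangular function of height $1$ centered at $t_p$, with half-width $w=\min\{\tau_j,v/(2n)\}$. It has $d_p=1$ and $d_j=0$, and (5.2) gives $\|\boldsymbol d\|^2\le3/w$. This proves (5.4). If $\tau_j\le v/4$, then $d_j^*=d_p^*=1$, and (5.3) proves (5.5). ∎

The next proposition needs no separation between kept and discarded losses.

**Proposition 5.2.** *Suppose that we are given a rational interval $[\lambda^-,\lambda^+]$ of length $\eta\ge0$ that contains $\ell_p$. Let $\delta=\sqrt{n\eta v}$. In polynomial time we can list $O(n^6)$ triples $(\tilde T,\tilde\theta,\tilde s)$ with $|\tilde T|=h$, one of which satisfies*

$$V(\tilde T)\le V^*+n\eta/2,\qquad|\tilde\theta-\theta|\le\delta,\qquad|\tilde s-s_p|\le9n\delta/v.$$

*Proof.* Let $T^-$ and $T^+$ be the parts of $T$ before and after $p$. Abbreviate $\varphi_A=\varphi_{p,A}$ and $\psi_{A'}=\psi_{p,A'}$.

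For each $b\in\{0,\dots,p-1\}$, define a rule on the indices before $p$. Put $J_i=\emptyset$ for $i\notin U$, and $J_a=\mathbb R$ if $1\le a<p$. For the other indices put

$$J_i=\{u:q_i(u)\le\lambda^+\}\quad(i\le b),\qquad J_i=\{u:q_i(u)<\lambda^-\}\quad(i>b).$$

At $\boldsymbol x$, the rule with $b=0$ selects a subset of $T^-$, and the rule with $b=p-1$ selects a superset. Consecutive rules differ in at most one index, so one of them selects exactly $|T^-|$ indices. That selection arises from $T^-$ by at most $(p-1)/2$ exchanges. Each exchange adds a loss of at most $\lambda^+$ and removes a loss of at least $\lambda^-$.

Proposition 3.1, run for all $b$, therefore lists $O(n^3)$ sets, including a set $A$ with

$$|A|=|T^-|,\qquad\varphi_A(\theta)\le\varphi_{T^-}(\theta)+(p-1)\eta/2.$$

The backward version lists $O(n^3)$ sets, including a set $A'$ with

$$|A'|=|T^+|,\qquad\psi_{A'}(\theta)\le\psi_{T^+}(\theta)+(n-p)\eta/2.$$

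For each listed pair of total size $h-1$, let $\Phi_{A,A'}=\varphi_A+q_p+\psi_{A'}$ and output

$$\tilde T=A\cup\{p\}\cup A',\qquad\tilde\theta=\arg\min\Phi_{A,A'},\qquad\tilde s=\varphi_A'(\tilde\theta).$$

Consider the pair identified above. Both $\Phi_{A,A'}$ and $\Phi_{A,T^+}$ are at least $V^*$ everywhere, and at most $V^*+n\eta/2$ at $\theta$. This gives the bound on $V(\tilde T)$.

The second derivative of $\Phi_{A,A'}$ equals

$$\min\Big\{2E(\boldsymbol d)+\sum_{i\in\tilde T}d_i^2/\sigma_i^2:\ d_p=1\Big\}.$$

It is at most $6n/v$ by (5.3), since $\tilde T\subseteq U$. The same upper bound holds for $\Phi_{A,T^+}$, and hence for $\varphi_A$. It is also at least $1/v$. This is immediate for $a\in\{0,p\}$. Otherwise $a\in\tilde T$, and the expression is at least $(1-d_a)^2/\tau_a+d_a^2/\sigma_a^2\ge1/v$.

The lower bound gives $(\tilde\theta-\theta)^2/(2v)\le n\eta/2$, that is, $|\tilde\theta-\theta|\le\delta$.

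Finally, $\varphi_{T^-}'(\theta)=s_p$ and $\Phi_{T^-,T^+}'(\theta)=0$, so $\varphi_A'(\theta)-s_p=\Phi_{A,T^+}'(\theta)$. A convex quadratic with second derivative at most $6n/v$ that is within $n\eta/2$ of its minimum has derivative at most $\sqrt{6n^2\eta/v}=\sqrt{6n}\,\delta/v$ in absolute value. Thus

$$|\tilde s-s_p|\le\sqrt{6n}\,\delta/v+6n\delta/v\le9n\delta/v.\qquad∎$$

If $G=0$, then $\ell_p=c_p$, and Proposition 5.2 with $\eta=0$ lists an optimal set. From now on assume $G>0$, so that $m_j>0$ for all $j\in U\setminus\{p\}$. Put

$$\varepsilon=\frac1{3000\,n^2}.$$

Let $\kappa$ denote either parameter in Theorem 4.1, the second being allowed only if all $c_i$ are equal. Let $r$ be the least positive integer with $n^{2^r}\ge\kappa$.

**Proposition 5.3.** *In time $n^{O(r)}L^{O(1)}$ we can list $n^{O(r)}$ rational pairs $(\tilde\theta,\tilde s)$, one of which satisfies*

$$|\tilde\theta-\theta|\le\varepsilon^2Gv,\qquad|\tilde s-s_p|\le\varepsilon G.\tag{5.6}$$

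*Proof.* We first find a number within $n\kappa Gv$ of $\theta$. If $\kappa$ is given by (4.1), take $y_p$, since $|\theta-y_p|=G\sigma_p^2\le\kappa Gv$.

If instead all $c_i$ are equal and $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$, take $y_a$. Indeed, $\ell_i\le\ell_p$ implies $|g_i|\le\sqrt\kappa\,G$ for $i\in T$. By (3.1), all slopes are then at most $n\sqrt\kappa\,G$ in absolute value, and

$$|\theta-y_a|\le n\sqrt\kappa\,G\tau_a+\sqrt\kappa\,G\sigma_a^2\le n\kappa Gv.$$

Define $\delta_j=2n^{1+2^j}\hat Gv$. The initial estimate is within $\delta_r$ of $\theta$. Suppose that we have an estimate $\tilde\theta$ within $\delta_j$ of $\theta$, where $j\ge1$. Project it onto $[y_p-\hat G\sigma_p^2,\ y_p+\hat G\sigma_p^2]$. This interval contains $\theta$, and $|q_p'|\le\hat G$ on it. After the projection,

$$|\ell_p-q_p(\tilde\theta)|\le\hat G\delta_j.$$

Apply Proposition 5.2 with $\eta=2\hat G\delta_j$ and guess the good triple. The new error is at most

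$$\sqrt{2n\hat G\delta_jv}=\delta_{j-1}.$$

After $r$ rounds, the error in $\theta$ is at most $2n^2\hat Gv$ and the error in $s_p$ is at most $18n^3\hat G$. Cover these two ranges by grids with spacings $\varepsilon^2\hat Gv$ and $\varepsilon\hat G$. The grids have polynomially many points, and the nearest ones satisfy (5.6).

Each round multiplies the number of branches by $O(n^6)$. Bit lengths do not accumulate, because each round returns a minimizer and a derivative of quadratics determined by subsets of $N$. ∎

Guess a pair satisfying (5.6), and let $\tilde\lambda=q_p(\tilde\theta)+\gamma$. Since $\sigma_p^2\ge v$,

$$|\tilde\lambda-\lambda|\le2\varepsilon^2G^2v.\tag{5.7}$$

It remains to classify the indices in

$$C=\{j\in U\setminus\{p\}:\tau_j\le\varepsilon v\},$$

whose margins may be smaller than this error.

**Proposition 5.4.** *Given a pair satisfying (5.6), we can list in polynomial time a family of subsets of $C$ that includes $T\cap C$.*

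*Proof.* A *pass* moves outward from $p$ on both sides and decides whether to keep each index of $C$. It keeps $p$ and discards all indices outside $U$. Starting from $\tilde x_p=\tilde\theta$ and $\tilde s_p=\tilde s$, it solves

$$\tilde x_i-\tilde x_{i-1}=\Delta_i\tilde s_i,\qquad\tilde s_{i+1}-\tilde s_i=\begin{cases}q_i'(\tilde x_i)&\text{if }i\text{ is kept,}\\0&\text{otherwise.}\end{cases}$$

The value $\tilde x_j$ depends only on the decisions strictly between $p$ and $j$, so it is available when $j$ is decided. Write $D_j=x_j-\theta$ and $\tilde D_j=\tilde x_j-\tilde\theta$.

*Error bound.* Let $j\in C$ and $K\ge0$. Suppose that every wrongly decided index $i$ between $p$ and $j$ has $|g_i|\le KG$. Let $S$ be the largest slope error between $t_p$ and $t_j$. The errors in position there are at most $\varepsilon Gv+\varepsilon vS$. By (3.1) and (5.1), each index changes the slope error by at most $2\varepsilon G+2\varepsilon S+KG$. Hence

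$$S\le\varepsilon G+(n-1)(2\varepsilon G+2\varepsilon S+KG).$$

Since $2n\varepsilon\le1/2$, we obtain

$$|\tilde D_j-D_j|\le S\tau_j\le2n(2\varepsilon+K)\,G\tau_j.\tag{5.8}$$

*First pass.* Keep $j$ if $q_j(\tilde x_j)\le\tilde\lambda$. We show by induction that every wrongly decided index has $|g_j|\le2G$.

By the induction hypothesis and (5.8) with $K=2$, we have $|\tilde D_j-D_j|\le5nG\tau_j$, and so $|\tilde x_j-x_j|\le6n\varepsilon Gv$. If $|g_j|>2G$, then (5.1) and (5.7) give

$$|q_j(\tilde x_j)-\ell_j|+|\tilde\lambda-\lambda|\le\big(3n\varepsilon+9n^2\varepsilon^2+\tfrac12\varepsilon^2\big)g_j^2v\le\frac{g_j^2v}{750\,n}.$$

On the other hand, $|g_j-g_p|\ge|g_j|/2$, so (5.5) gives $m_j\ge g_j^2v/(576n)$. Thus $j$ is decided correctly, which completes the induction. The first pass therefore yields numbers $\bar D_j$ with

$$|\bar D_j-D_j|\le5nG\tau_j\qquad(j\in C).$$

*Second pass.* For $j\in C$, define the grid

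$$\mathcal D_j=\{\bar D_j+b\,\varepsilon\hat G\tau_j:\ b\in\mathbb Z,\ |b|\le6n/\varepsilon\}$$

and the polynomials

$$P_{j,D}(\xi)=q_j(\xi+D)-q_p(\xi)-\gamma\qquad(D\in\mathcal D_j).$$

These are polynomially many univariate polynomials of degree at most two. By sorting their real roots, we can list in polynomial time all sign vectors that they take on $\mathbb R$. Guess the sign vector at $\xi=\theta$.

Now make a new pass. At $j$, let $D$ be the point of $\mathcal D_j$ nearest to the current $\tilde D_j$, and keep $j$ if $P_{j,D}(\theta)<0$. We show by induction that all decisions are correct.

By (5.8) with $K=0$, we have $|\tilde D_j-D_j|\le4n\varepsilon G\tau_j$. Thus $\tilde D_j$ lies within the range of the grid, and

$$|D-D_j|\le z:=5n\varepsilon G\tau_j.$$

Since $P_{j,D}(\theta)=q_j(x_j+D-D_j)-\lambda$, (5.1) gives

$$|P_{j,D}(\theta)-(\ell_j-\lambda)|\le|g_j|z+z^2/v.$$

Because $\tau_j\le\varepsilon v\le v/(2n)$, Proposition 5.1 bounds both $G^2\tau_j$ and $(g_j-g_p)^2\tau_j$ by $72m_j$. Hence $|g_j|G\tau_j\le(G+|g_j-g_p|)G\tau_j\le144m_j$, and

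$$|g_j|z+z^2/v\le(720\,n\varepsilon+1800\,n^2\varepsilon^3)\,m_j<m_j.$$

So $P_{j,D}(\theta)$ has the sign of $\ell_j-\lambda$, and $j$ is decided correctly.

Each pass evaluates a linear recurrence with at most $n$ steps, so all numbers have polynomial size. ∎

*Proof of Theorem 4.1.* Guess $T\cap C$ from Proposition 5.4. Every $j\in U\setminus(C\cup\{p\})$ has $\tau_j>\varepsilon v$. By (5.4) and (5.7),

$$m_j\ge\varepsilon G^2v/72>|\tilde\lambda-\lambda|.$$

Such an index therefore belongs to $T$ if and only if $q_j(x_j)\le\tilde\lambda$. Define the rule

$$J_j=\begin{cases}\mathbb R&\text{if }j=p\text{ or }j\in T\cap C,\\ \emptyset&\text{if }j\notin U\text{ or }j\in C\setminus T,\\ \{u:q_j(u)\le\tilde\lambda\}&\text{otherwise.}\end{cases}$$

Then $T_J(\boldsymbol x)=T$, and (3.3) yields an optimal set.

There are $n^{O(r)}L^{O(1)}$ branches. Each takes polynomial time, whether or not its guesses are correct. Since $r=O(\log(2+\log_n\kappa))$, the theorem follows. ∎

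## 6. Conclusions.

Trimmed estimation of a Wiener process under a cardinality constraint is polynomially solvable for i.i.d. noise, and for unequal variances when $\kappa$ is polynomially bounded. Requiring the discarded points to be non-adjacent makes it NP-hard, so general-purpose formulations such as that of [9] remain relevant for structured priors.

The algorithm of Proposition 3.2 is simple and has a low operation count. The polynomial in Theorem 4.1 has high degree, and we report no computations for either method. We do not know whether the problem is polynomial for completely unrestricted variances. By Corollary 4.2(iii), it is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.

## REFERENCES

[1] T. Badics and E. Boros, *Minimization of half-products*, Mathematics of Operations Research, 23 (1998), pp. 649–660.

[2] T. Bernholt, *Robust estimators are hard to compute*, tech. report, Universität Dortmund, 2006.

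[3] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz, *A parametric approach for solving convex quadratic optimization with indicators over trees*, arXiv:2404.08178, (2024).

[4] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz, *Solving convex quadratic optimization with indicators over structured graphs*, arXiv:2603.02103, (2026).

[5] D. Bienstock and T. Chen, *Solving convex QPs with structured sparsity under indicator conditions*, arXiv:2411.11722, (2024).

[6] A. Das and D. Kempe, *Algorithms for subset selection in linear regression*, in Proceedings of the 40th ACM Symposium on Theory of Computing, 2008, pp. 45–54.

[7] P. F. Felzenszwalb and D. P. Huttenlocher, *Distance transforms of sampled functions*, Theory of Computing, 8 (2012), pp. 415–428.

[8] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, 1979.

[9] A. Gómez, *Outlier detection in time series via mixed-integer conic quadratic optimization*, SIAM Journal on Optimization, 31 (2021), pp. 1897–1925.

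[10] S. Han, A. Gómez, and J.-S. Pang, *On polynomial-time solvability of combinatorial Markov random fields*, arXiv:2209.13161, (2022).

[11] D. M. Hawkins, *The feasible solution algorithm for least trimmed squares regression*, Computational Statistics & Data Analysis, 17 (1994), pp. 185–196.

[12] M. Kuric, J. Ahmetspahic, and T. Pock, *Total generalized variation on a tree*, SIAM Journal on Imaging Sciences, 17 (2024).

[13] X. Meng, A. Gómez, and R. Mazumder, *Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements*, arXiv:2604.11584, (2026).

[14] C. H. Papadimitriou, *Efficient search for rationals*, Information Processing Letters, 8 (1979), pp. 1–4.

[15] P. J. Rousseeuw, *Least median of squares regression*, Journal of the American Statistical Association, 79 (1984), pp. 871–880.

[16] P. J. Rousseeuw and K. Van Driessen, *Computing LTS regression for large data sets*, Data Mining and Knowledge Discovery, 12 (2006), pp. 29–45.

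[17] T. Xu, S. Fattahi, A. Gómez, and S. Küçükyavuz, *Coordinate optimality reformulation for mixed-integer convex programs with indicators*, arXiv:2608.01385, (2026).

## Appendix A. Proof of Theorem 4.4.

The notation here is independent of §5. Given nonnegative integers $a_1,\dots,a_m$, it is NP-complete to decide whether there are signs $\omega_i\in\{\pm1\}$ with $\sum_i\omega_i=\sum_i\omega_ia_i=0$. This follows from PARTITION [8] by appending as many zeros as there are numbers. We first encode the question in a signed walk, using an identity familiar from half-product minimization [1]. We then realize the walk as a time series.

**A.1. A signed walk.** Put

$$K=1000m^3\Big(1+\sum_ia_i\Big),\qquad\delta=\frac1{16m^3K^2},\qquad\beta_i=1+\frac{a_i}K.$$

Define $\boldsymbol b\in\mathbb R^{2m}$ by $b_{2i-1}=\beta_i$ and $b_{2i}=(1-\delta)\beta_i$. For $\boldsymbol\nu\in\{\pm1\}^{2m}$, let $S_l=\sum_{j\le l}\nu_jb_j$ and

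$$F(\boldsymbol\nu)=\sum_{l=1}^{2m}\Big[S_l^2+\Big(\frac{S_{l-1}+S_l}2\Big)^2\Big]\le64m^3.$$

Call $\boldsymbol\nu$ *paired* if $\nu_{2i}=-\nu_{2i-1}$ for all $i$. If all $b_l$ were $1$, every paired vector would have value $3m/2$. Every other vector would have value at least $3m/2+4$, because some $S_{2i}$ would be a nonzero even integer. The actual $b_l$ are within $10^{-3}m^{-3}$ of $1$, which changes $F$ by less than $1$. So every minimizer of $F$ is paired.

For paired $\boldsymbol\nu$, put $u_i=\nu_{2i-1}\beta_i$ and $R_i=\sum_{j\le i}u_j$. Then $S_{2i}=\delta R_i$ and $S_{2i-1}=\delta R_{i-1}+u_i$. Expanding, and using $2\sum_iu_iR_{i-1}=R_m^2-\sum_i\beta_i^2$, gives

$$F(\boldsymbol\nu)=F_0+\frac{\delta(4+\delta)}2R_m^2+\delta^2\sum_{i=1}^m(3R_{i-1}^2+R_i^2),$$

where

$$F_0=\Big(\frac54+\frac{(1+\delta)^2}4-\frac{\delta(4+\delta)}2\Big)\sum_i\beta_i^2.$$

Since $|R_i|\le2m$, the last term of $F(\boldsymbol\nu)$ lies in $[0,\delta/K^2]$. The number $R_m$ is a multiple of $1/K$. It vanishes exactly when the signs $\omega_i=\nu_{2i-1}$ solve the partition instance. Therefore

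$$\min F\le F_0+\delta/K^2\ \text{ for yes-instances},\qquad\min F\ge F_0+2\delta/K^2\ \text{ for no-instances}.\tag{A.1}$$

**A.2. The time series.** Let $n=6m$, $k=2m$ and $t_i=i$. Let the common variance be $\sigma^2=1/\mu$, where

$$\mu=\frac{\delta}{100K^2m^3n^2}.$$

For $l=1,\dots,2m$, call $\{3l-2,3l-1\}$ a *pair* and $3l$ a *separator*. Let $\hat{\boldsymbol b}\in\mathbb R^n$ equal $b_l$ on both indices of pair $l$, and $0$ on the separators. With $\Sigma_{ij}=\min\{i,j\}$ and $\bar{\boldsymbol g}=\hat{\boldsymbol b}/2$, set

$$\boldsymbol y=\hat{\boldsymbol b}+\mu\big(\boldsymbol\Sigma\bar{\boldsymbol g}+\hat{\boldsymbol b}/4\big).$$

All these data have polynomial size. Take $c_i=0$ for now, and write $\|\cdot\|_2$ for the Euclidean norm. Eliminating $\boldsymbol x$ gives

$$W(T):=2\sigma^2V(T)=\boldsymbol y_T'(\boldsymbol I+\mu\boldsymbol\Sigma_{TT})^{-1}\boldsymbol y_T.$$

The eigenvalues of the inverse lie in $[1-\mu n^2,1]$. For any $\boldsymbol g$ supported on $T$, with $\boldsymbol r=\boldsymbol y-\boldsymbol g-\mu\boldsymbol\Sigma\boldsymbol g$,

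$$W(T)=2\boldsymbol g'\boldsymbol y-\boldsymbol g'(\boldsymbol I+\mu\boldsymbol\Sigma)\boldsymbol g+\boldsymbol r_T'(\boldsymbol I+\mu\boldsymbol\Sigma_{TT})^{-1}\boldsymbol r_T.\tag{A.2}$$

Let $T(\boldsymbol\nu)$ keep all separators and one index of each pair: $3l-1$ if $\nu_l=1$, and $3l-2$ if $\nu_l=-1$. This set is feasible. Let $\boldsymbol g$ equal $\hat{\boldsymbol b}$ on $T(\boldsymbol\nu)$ and $0$ elsewhere. Then

$$\big(\boldsymbol\Sigma(\boldsymbol g-\bar{\boldsymbol g})\big)_i=\frac12\sum_{l:\,3l-1\le i}\nu_lb_l,\qquad(\boldsymbol g-\bar{\boldsymbol g})'\boldsymbol\Sigma(\boldsymbol g-\bar{\boldsymbol g})=\frac14\|\boldsymbol b\|_2^2.$$

Consequently, the first two terms of (A.2) sum to the constant

$$W_0=(1+\mu/4)\|\boldsymbol b\|_2^2+\mu\,\bar{\boldsymbol g}'\boldsymbol\Sigma\bar{\boldsymbol g}.$$

Moreover, $\boldsymbol r$ equals $-\mu S_l/2$ at separator $3l$, and $-\mu(S_{l-1}+S_l)/4$ at the kept index of pair $l$. Thus $\|\boldsymbol r_T\|_2^2=\mu^2F(\boldsymbol\nu)/4$, and

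$$F(\boldsymbol\nu)-64m^3n^2\mu\ \le\ \frac4{\mu^2}\big(W(T(\boldsymbol\nu))-W_0\big)\ \le\ F(\boldsymbol\nu).$$

Let $W^*=W_0+\frac{\mu^2}4(F_0+\delta/K^2)$. Since $64m^3n^2\mu<\delta/K^2$, (A.1) shows that some $T(\boldsymbol\nu)$ has $W(T(\boldsymbol\nu))\le W^*$ if and only if the partition instance is a yes-instance.

Any other feasible $T$ keeps at least one index of every pair and both indices of some pair. As $\boldsymbol y\ge\hat{\boldsymbol b}\ge\boldsymbol 0$ and $\mu n^3\le10^{-3}$,

$$W(T)\ge(1-\mu n^2)\big(\|\boldsymbol b\|_2^2+0.9\big)>\|\boldsymbol b\|_2^2+3\mu n^3\ge W^*.$$

Hence the optimal value is at most $W^*/(2\sigma^2)$ exactly for yes-instances.

Finally, a common constant $c_i=c\ge0$ adds $c(n-k)$ to the value of each $T(\boldsymbol\nu)$, and at least that much to every other feasible set. The reduction therefore holds for any such $c$. ∎
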